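# Robust Nash Alignment without the Proxy Bias: An Approximation Scheme with a Near-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash alignment seeks the policy with the best KL-regularized win rate against the worst opponent and the worst preference kernel in a KL ball of radius $\rho$. The existing algorithm solves a proxy game. Its error bound is $O(T^{-1/2})$ plus a term of at least $\rho/(4\tau)$, where $\tau$ is the regularization strength. We remove this term. For all $\rho,\tau>0$ and every accuracy $\varepsilon$, we compute an $\varepsilon$-optimal policy for the original objective in time polynomial in the input times $\exp(\widetilde O(1+K))$, where
$$K=\min\{(\rho/(\tau\varepsilon))^{2/3},\ (\rho/\varepsilon^2)^{1/3},\ \varepsilon^{-2}\}.$$
The time is polynomial whenever $\varepsilon$ is at least a fixed fraction of $\rho/\tau$, which covers every accuracy certified before. We also prove that no fully polynomial scheme exists unless P = NP, and that under the Exponential Time Hypothesis the exponent $K$ cannot be replaced by $K^{1-c}$ for any $c>0$.

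## 1 Introduction

Nash learning from human feedback (NLHF) [17] aligns a policy by solving a regularized zero-sum game whose payoffs are pairwise preference probabilities. These probabilities are estimated, so the equilibrium may depend on comparisons that the data do not settle. Ahmed et al. [2] therefore let the opponent also choose the preference kernel, within a Bernoulli-KL ball around the estimate.

The opponent's problem is then nonconvex. Ahmed et al. replace it by a Lagrangian proxy, which is convex once the multiplier is at least $\gamma_{\min}\ge1/(4\tau)$. Their main theorem bounds the error after $T$ iterations by $O(T^{-1/2})+\rho\gamma_{\min}$. The second term does not decrease with $T$, and it is at least $1/2$ for the parameters of their tabular experiments. We ask whether the robust objective can be optimized to arbitrary accuracy, and at what cost.

Our contributions are the following.

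**The reach of the proxy guarantee.** The nominal Nash policy, which ignores uncertainty, already has error at most $\rho/(8\tau)$. Moreover, the exactness assumption under which [2] drops the term $\rho\gamma_{\min}$ fails on every instance (Theorem 1).

**An algorithm without a bias term.** We give a deterministic approximation scheme for the hard-constrained objective (Theorems 2 and 3). It needs no truncation, curvature condition or exactness assumption. In polynomial time it reduces the previous error floor by any fixed factor.

**A nearly matching lower bound.** Finding a near-optimal robust policy is NP-hard, and the exponent of our scheme is optimal up to a factor $K^{o(1)}$ under the Exponential Time Hypothesis (Theorem 4).

**Related work.** To our knowledge, [2] gives the only previous guarantee for this objective. Our routine for the opponent builds on exhaustive sampling for dense constraint satisfaction [3, 6, 9, 15], and our lower bound on graph orientation problems [5, 13]. Appendix A gives details.

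## 2 Preliminaries

**Notation.** As in [2], we fix one prompt with $m$ responses. Let $\Delta_m$ be the simplex, $\mu$ the reference policy (with full support), and $E=\{(i,j):i<j\}$. A vector $p\in[0,1]^E$ defines a kernel $P_p$ with $(P_p)_{ij}=p_{ij}$, $(P_p)_{ji}=1-p_{ij}$ and $(P_p)_{ii}=1/2$. For $a,h\in\mathbb R^m$, define $a\wedge h\in\mathbb R^E$ by $(a\wedge h)_{ij}=a_ih_j-a_jh_i$.

**The nominal game.** The payoff of a leader $\pi$ against a follower $\nu$ is
$$J(\pi,\nu;p)=\pi^\top P_p\nu-\tau\,\mathrm{KL}(\pi\|\mu)+\tau\,\mathrm{KL}(\nu\|\mu).$$
Note that $J(\pi,\pi;p)=1/2$. Let $p^\star\in(0,1)^E$ be the nominal kernel and $A=P_{p^\star}-\frac12\mathbf 1\mathbf 1^\top$. The nominal best response $q=q(\pi)$ is given by $q_j\propto\mu_j\exp(-(A^\top\pi)_j/\tau)$, and
$$J(\pi,\nu;p^\star)=J(\pi,q;p^\star)+\tau\,\mathrm{KL}(\nu\|q).\tag{1}$$
The nominal Nash policy $\pi^\circ$ satisfies $q(\pi^\circ)=\pi^\circ$ [17].

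**Running times.** We write $|I|$ for the bit length of the input. For an accuracy $\varepsilon\in(0,1/2]$ and a radius $\rho>0$, put
$$\kappa=\frac{\rho}{\tau\varepsilon},\qquad K=\min\Big\{\kappa^{2/3},\ \Big(\frac{\rho}{\varepsilon^2}\Big)^{1/3},\ \frac1{\varepsilon^2}\Big\},\qquad N=\frac{2+\rho+\tau}{\varepsilon}.$$

## 3 The Robust Game and the Proxy Guarantee

Let $\mathrm{kl}$ be the KL divergence between Bernoulli laws, and let $\mathcal P=\{p:\sum_{e\in E}\mathrm{kl}(p_e\|p_e^\star)\le\rho\}$. The robust objective and its optimum are
$$g(\pi)=\min_{\nu\in\Delta_m,\ p\in\mathcal P}J(\pi,\nu;p),\qquad V=\max_{\pi\in\Delta_m}g(\pi).$$
A policy is *$\varepsilon$-optimal* if $g(\pi)\ge V-\varepsilon$. The benchmark in [2] is the maximum over a truncated simplex, which is at most $V$.

The term $\rho\gamma_{\min}$ is dropped in [2] under its Assumption 3. That assumption concerns the dual function
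$$\gamma\mapsto\min_p\Big\{J(\pi,\nu;p)+\gamma\Big(\sum_e\mathrm{kl}(p_e\|p^\star_e)-\rho\Big)\Big\},$$
where $p$ ranges over a box containing $p^\star$. It requires this function to have a maximizer over $[0,\infty)$ in $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$, for all $\pi,\nu$ in the truncated simplices.

**Theorem 1 (The proxy guarantee and the nominal policy).** *On every instance,*
$$\frac12-\frac{\rho}{8\tau}\le g(\pi^\circ)\le V\le\frac12,$$
*and Assumption 3 of [2] fails.*

The theorem concerns the guarantee in [2], not the practical behavior of that algorithm. It shows that a general error bound must fall below $\rho/(8\tau)$ before it certifies any advantage over nominal NLHF.

## 4 Approximating the Adversary

Fix $\pi$. Write $x=p^\star-p$, and let $c_e(x_e)=\mathrm{kl}(p^\star_e-x_e\|p^\star_e)$ be the *cost* of pair $e$, defined for $x_e\in[p^\star_e-1,p^\star_e]$. For $F\subseteq E$, define
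$$\sigma_F(w;r)=\max\Big\{\sum_{e\in F}x_ew_e:\ \sum_{e\in F}c_e(x_e)\le r\Big\}.$$
Since $J(\pi,\nu;p)=J(\pi,\nu;p^\star)-\langle x,\pi\wedge\nu\rangle$, we have
$$\min_{p\in\mathcal P}J(\pi,\nu;p)=\tfrac12-\tau\,\mathrm{KL}(\pi\|\mu)-U(\nu),\tag{2}$$
where, for any $z\in\mathbb R^m_{\ge0}$,
$$U(z)=\sigma_E(\pi\wedge z;\rho)-\sum_jf_j(z_j),\qquad f_j(z_j)=z_j(A^\top\pi)_j+\tau z_j\log\frac{z_j}{\mu_j}.$$
The adversary must maximize $U$, which is a difference of convex functions.

**Theorem 2 (Approximate worst case).** *Given $\pi\in\Delta_m$ and $\varepsilon\in(0,1/2]$, the deterministic routine of Appendix B.1 returns $(\nu,p)\in\Delta_m\times\mathcal P$ such that*
$$J(\pi,\nu;p)\le g(\pi)+\varepsilon/2\qquad\text{or}\qquad J(\pi,\nu;p)<V-\varepsilon.$$
*Its running time is at most*
$$|I|^{O(1)}\cdot\min\Big\{\exp\big(O((1+K)\log^3N)\big),\ N^{O(1+\kappa^2)}\Big\}.\tag{3}$$

The second alternative certifies that $\pi$ is not $\varepsilon$-optimal, which is all the leader needs in that case.

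The routine guesses the follower's mass on $O(k)$ heavy responses and on a sample of size $O(k)$. It divides the other responses into $O(k)$ blocks and optimizes one block at a time by dynamic programming. Interactions with finished blocks are computed exactly, and interactions with later blocks are estimated from the sample. Because the KL budget confines $x$ to a Euclidean ball, the error decays like $k^{-3/2}$. This is the source of the powers $2/3$ and $1/3$ in $K$.

## 5 Algorithm Design and Convergence Analysis

The leader runs a no-regret method against this routine.

**Algorithm 1.** Input: accuracy $\varepsilon$, horizon $T$, and $\beta\in\{0,\sqrt T\}$.

1. For $t=1,\dots,T$:
   - Set $\pi_t(j)\propto\mu_j\exp\big(\sum_{i<t}v_i(j)/(\tau t+\beta)\big)$.
   - Obtain $(\nu_t,p_t)$ from Theorem 2 applied to $\pi_t$.
   - Set $v_t=P_{p_t}\nu_t$ and $J_t=J(\pi_t,\nu_t;p_t)$.
2. Choose $\hat t\in\arg\max_tJ_t$. Return $\hat\pi=\pi_{\hat t}$ and $\hat V=J_{\hat t}$.

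**Theorem 3 (Convergence to the robust optimum).** *Let $\rho,\tau>0$, $p^\star\in(0,1)^E$ and $\varepsilon\in(0,1/2]$ be arbitrary. Run Algorithm 1 with either*
$$\beta=0,\quad\frac{1+\log T}{8\tau T}\le\frac\varepsilon2,\qquad\text{or}\qquad\beta=\sqrt T,\quad\frac{1+\log(1/\min_j\mu_j)}{\sqrt T}\le\frac\varepsilon2.$$
*Then*
$$V-g(\hat\pi)\le\varepsilon\qquad\text{and}\qquad|\hat V-V|\le\varepsilon/2.$$
*With the smallest admissible $T$, the total running time is bounded by (3).*

**Cost.** Every accuracy certified in [2] has $\kappa\le4$. For bounded $\kappa$, the bound (3) is polynomial in $|I|$, $\rho$, $\tau$ and $1/\varepsilon$. It also avoids the factor $\tau e^{1/\tau}/\min_j\mu_j$ in the iteration bound of [2]. For fixed $\rho$ and $\tau$, every accuracy is reached in time $|I|^{O(1)}\exp(\widetilde O(\varepsilon^{-2/3}))$. The number of responses enters only through the polynomial factor.

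## 6 Hardness of the Robust Game

The Exponential Time Hypothesis (ETH) states that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 4 (Lower bound).** *Consider deterministic algorithms that output an $\varepsilon$-optimal policy.*

1. *Unless P = NP, none runs in time $\mathrm{poly}(|I|,1/\varepsilon)$.*
2. *Under ETH, none runs in time $\mathrm{poly}(|I|,1/\varepsilon)\exp(O(K^{1-c}))$ for a constant $c>0$. This holds already for uniform $\mu$, $\rho=m$ and $\tau,\varepsilon=\Theta(1/m)$, where $K=\Theta((\rho/\varepsilon^2)^{1/3})=\Theta(m)$.*

The algorithm in this theorem need not output a value or a worst-case kernel. In our reduction, the mass that any near-optimal policy places on half of the responses reveals the size of a maximum cut.

## 7 Conclusion

The robust Nash objective can be optimized to any accuracy, and the worst-case exponent of the running time is $K^{1\pm o(1)}$ under ETH. The scheme relies on enumeration, so we offer it as a complexity result rather than a training method. Our hard instances have a radius that grows with $1/\varepsilon$ and contain nearly deterministic comparisons. We do not settle whether a fully polynomial scheme exists for fixed $\rho$ and $\tau$, or whether the other two terms of $K$ are individually optimal.

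# Appendix

## A Related Work

**Robust preference games.** The objective studied here is due to [2], which motivates its proxy by the general hardness of concave minimization but proves no lower bound for this objective. Robust lotteries [14] optimize an unregularized worst case and reduce to linear programming for uncertainty over subpopulation weights. Risk-sensitive preference games [11] change the payoff functional instead. Robust equilibria [1] are PPAD-hard even in zero-sum games [16], but they are a different solution concept from the max-min policy.

**Dense optimization.** Guessing an optimal solution on a sample is due to [3, 6]. Replacing that solution block by block, or greedily, appears in [9, 15]. Tradeoffs between time and error for such methods are studied in [7, 12]. We adapt these ideas to continuous variables coupled by a hard KL budget. The additions are importance sampling based on both policies, a concentration bound for the constrained value (Lemma 2), and a dynamic program that controls mass and budget. The outer loop is the standard scheme of no-regret play against best responses [8, 10].

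**Orientations.** Maximizing convex functions of the indegrees of an orientation is hard in several settings [4, 5]. Lemma 3 is a form of the relation in [13] between maximum cuts and the sources and sinks of cubic graphs. Our reduction transfers this hardness from the adversary's problem to the leader's policy.

## B Main Results

### B.1 The Adversary's Routine

**Initial test.** If $J(\pi,q;p^\star)<\frac12-\frac\rho{8\tau}-\varepsilon$, return $(q,p^\star)$.

**Parameters.** Otherwise, with large absolute constants $C_0,C_1,C_2$ chosen in this order, set
$$\xi=(C_0N)^{-2},\qquad s=\min\Big\{2,\ \frac{4\sqrt\rho}{\tau}+3\sqrt{\frac\varepsilon\tau}\Big\}+2\xi,\qquad\theta=\frac{\varepsilon^2}{1024\rho s^2},$$
$$\lambda=C_1\log N,\qquad k=\Big\lceil C_2\min\big\{(\lambda s\sqrt\rho/\varepsilon)^{2/3},\ (\lambda s/\varepsilon)^2\big\}\Big\rceil.$$

Call $j$ a *core* response if $\pi_j\ge\theta$, and a *tail* response otherwise. There are $n\le1/\theta$ core responses. Let $\tilde\pi$ agree with $\pi$ on the core and vanish on the tail. Define
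$$\tilde w(z)=\tilde\pi\wedge(z-\pi),\qquad\tilde f_j(z_j)=f_j(z_j)+\sqrt{\rho\theta}\,|z_j-\pi_j|.$$
Each weight $\tilde w_e$ depends only on the two endpoint masses. On a core–tail pair it depends only on the tail mass, and on a tail–tail pair it is zero.

Set $\eta_j=\xi/n^2$ on the core and $\eta_j=\xi/m^2$ on the tail, so that $\sum_j\eta_j\le2\xi$. A *grid mass* for $j$ is a multiple of $\eta_j$ in $[0,1]$. A *grid budget* is a multiple of $\rho\eta_j$ in $(0,2\rho]$.

**Guesses.** Enumerate all choices of the following data.

1. A set $H$ of *heavy* core responses, with grid masses $z_j$. If $n\le k$, then $H$ is the whole core; otherwise $|H|\le2k$. The remaining core responses are *light*.
2. A division of the light responses, in index order, into consecutive blocks $B_1,\dots,B_b$ with $b\le2k+1$. The tail is the last block $B_{b+1}$.
3. A set $S$ of at most $8k$ light responses, with grid masses $z_i^S$. Put $\omega_i=\pi_i+|z_i^S-\pi_i|/s$ for $i\in S$.
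4. For each block, a total mass $M_\ell\in[0,1]$ and a total budget $R_\ell\in[0,2\rho]$ on that block's grids, with $\sum_{j\in H}z_j+\sum_\ell M_\ell\in[1-2\xi,1]$.

**Block updates.** For $j\in B_\ell$, let $\mathrm{Bk}(j)$ be the set of pairs joining $j$ to $H$ or to an earlier block. Let $\mathrm{Fw}(j)$ be the set of pairs joining $j$ to a later light block. For light $j$, define
$$\hat\sigma_j(z_j,r')=\max\Big\{\sum\frac{x_e\tilde w_e}{k\omega_i}:\ \sum\frac{c_e(x_e)}{k\omega_i}\le r'\Big\},$$
$$\mathrm{Err}_j(z_j,r')=9\lambda\big(s\pi_j+|z_j-\pi_j|\big)\min\Big\{\frac{\sqrt{r'}}k,\frac1{\sqrt k}\Big\}.$$
Here the sums run over $e\in\mathrm{Fw}(j)$ whose other endpoint $i$ lies in $S$, and $\tilde w_e$ is evaluated at $(z_i^S,z_j)$. For tail $j$, both quantities are zero.

For $\ell=1,\dots,b+1$, choose grid values $(z_j,r_j,r'_j)_{j\in B_\ell}$ that maximize
$$\sum_{j\in B_\ell}\Big[\sigma_{\mathrm{Bk}(j)}(\tilde w;r_j)+\hat\sigma_j(z_j,r_j')-\mathrm{Err}_j(z_j,r_j')-\tilde f_j(z_j)\Big]\tag{4}$$
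subject to $\sum_jz_j=M_\ell$ and $\sum_j(r_j+r'_j)=R_\ell$. The first term uses the masses already chosen. The objective is separable, so dynamic programming over the two partial sums solves this problem. Discard the guess if it is infeasible.

**Output.** For each surviving guess, set $\nu=z/\|z\|_1$ and compute $p\in\arg\min_{\mathcal P}J(\pi,\nu;\cdot)$. Return the pair with the smallest $J$.

**Precision.** We write the proofs in exact arithmetic. Besides elementary functions, the algorithms evaluate only the convex programs $\sigma_F$ and $\hat\sigma_j$, in which $x=0$ is strictly feasible. The ellipsoid method solves these with a feasible point, in time polynomial in the input length and the logarithm of the inverse accuracy. Numerical errors add over at most $m$ responses in the guess analyzed below, and over the $T$ rounds. Accuracy $1/\mathrm{poly}(|I|,N)$ therefore suffices.

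### B.2 Proof of Theorem 1

Taking $\nu=\pi$ shows that $V\le1/2$. For $\nu\in\Delta_m$ and $p\in\mathcal P$, put $D=\|\nu-\pi^\circ\|_1$. By (1), Lemma 1(c) and Pinsker's inequality,
$$J(\pi^\circ,\nu;p)\ge\frac12+\frac\tau2D^2-\frac{\sqrt\rho}2D\ge\frac12-\frac\rho{8\tau}.$$

The pair $\pi=\nu=\mu$ belongs to the truncated simplices of [2]. For this pair $J=1/2$ for every $p$, so the dual function is $1/2-\gamma\rho$. Its only maximizer is $\gamma=0<\gamma_{\min}$. ∎

### B.3 Proof of Theorem 2

If the initial test returns a pair, Theorem 1 gives $J<V-\varepsilon$. Assume it does not. By (2), it suffices to find one guess whose output satisfies $U(\nu)\ge U^*-\varepsilon/2$, where $U^*=\max_{\Delta_m}U$.

**Step 1: localizing the best response.** Taking $\nu=\pi$ in (1) gives $\tau\,\mathrm{KL}(\pi\|q)\le\rho/(8\tau)+\varepsilon$. By Pinsker's inequality,
$$2\|\pi-q\|_1\le\sqrt\rho/\tau+3\sqrt{\varepsilon/\tau}.$$
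Let $\nu^*$ maximize $U$, and put $D=\|\nu^*-\pi\|_1$. Since $g(\pi)\le J(\pi,q;p^\star)$, identity (1) and Lemma 1(c) give $\tau\,\mathrm{KL}(\nu^*\|q)\le\sqrt\rho D/2$.

Either $D\le2\|\pi-q\|_1$, or $\|\nu^*-q\|_1\ge D/2$. In the second case Pinsker's inequality yields $D\le4\sqrt\rho/\tau$. In both cases $D\le s-2\xi$.

**Step 2: rounding and separating the tail.** Round each $\nu^*_j$ down to a grid mass $z^*_j$. Then $\|z^*-\nu^*\|_1\le2\xi$ and $\|z^*-\pi\|_1\le s$. The rounding affects $U$ as follows.

- By Lemma 1, the term $\sigma_E$ changes by at most $2\xi$.
- The term $\langle z,A^\top\pi\rangle$ changes by at most $\xi$.
- The terms $\tau z_j\log(1/\mu_j)$ do not increase.
- Each $z_j\log z_j$ changes by at most $\eta_j\log(1/\eta_j)$. These bounds sum to at most $2\xi\log(e/\xi)$.

Hence
$$U(z^*)\ge U^*-3\xi-2\tau\xi\log(e/\xi).\tag{5}$$

Define $\tilde U(z)=\sigma_E(\tilde w(z);\rho)-\sum_j\tilde f_j(z_j)$. We have $\pi\wedge z-\tilde w(z)=(\pi-\tilde\pi)\wedge(z-\pi)$ and $\|\pi-\tilde\pi\|_2^2\le\theta$. By Lemma 1, the two $\sigma_E$ terms differ by at most $\sqrt{\rho\theta}\,\|z-\pi\|_1$. Therefore
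$$\tilde U\le U\ \text{ everywhere},\qquad\tilde U(z^*)\ge U(z^*)-2s\sqrt{\rho\theta}=U(z^*)-\varepsilon/16.\tag{6}$$

**Step 3: choosing the heavy set and the blocks.** Put $\omega_j=\pi_j+|z_j^*-\pi_j|/s$ for all $j$. Then
$$\sum_j\omega_j\le2,\qquad|\tilde w_{ij}(z^*)|\le s\,\omega_i\omega_j.$$
If $n>k$, let $H$ consist of the core responses with $\omega_j\ge1/k$; there are at most $2k$. If $n\le k$, then $H$ is the core. In either case, give $H$ the masses $z^*_j$.

Scan the light responses in order, closing a block as soon as its $\omega$-mass reaches $1/k$. This gives at most $2k+1$ blocks, each with $\omega(B_\ell)\le2/k$. In particular, $\sum_{\ell\le b}\omega(B_\ell)^2\le4/k$.

Let $F$ be the set of pairs lying inside a light block. Since light responses have $\omega_j<1/k$,
$$\sum_{e\in F}|\tilde w_e(z^*)|\le\frac{2s}k,\qquad\sum_{e\in F}\tilde w_e(z^*)^2\le\frac{s^2}{2k^2}\sum_{\ell\le b}\omega(B_\ell)^2\le\frac{2s^2}{k^3}.$$
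Define
$$W(z,x)=\langle x,\tilde w(z)\rangle-\sum_j\tilde f_j(z_j),\qquad\Theta=\min\{\sqrt\rho\,k^{-3/2},\ k^{-1/2}\}.$$
Take a maximizer of $\sigma_E(\tilde w(z^*);\rho)$ and set it to zero on $F$ and on tail–tail pairs. The resulting vector $x^*$ has cost at most $\rho$, and Lemma 1(a) gives
$$W(z^*,x^*)\ge\tilde U(z^*)-2s\Theta.\tag{7}$$

**Step 4: choosing the sample.** Include each light $i$ in $S$ independently with probability $k\omega_i$, and set $z_i^S=z^*_i$. For light $j$, let $\sigma_j(z_j,r')$ denote $\sigma_{\mathrm{Fw}(j)}(\tilde w;r')$, evaluated with mass $z_j$ at $j$ and masses $z_i^*$ at the other endpoints. The weight of the pair joining $j$ to $i$ has absolute value at most $\omega_i(s\pi_j+|z_j-\pi_j|)$. Thus Lemma 2 shows that
$$|\hat\sigma_j(z_j,r')-\sigma_j(z_j,r')|\le\mathrm{Err}_j(z_j,r')\tag{8}$$
fails with probability at most $4e^{-\lambda}$.

Since $n=N^{O(1)}$, there are $N^{O(1)}$ grid triples $(j,z_j,r')$ with $j$ light. For large $C_1$, (8) holds for all of them with probability at least $3/4$. Also $\mathbb E|S|\le2k$, so $|S|\le8k$ with probability at least $3/4$. Fix a sample with both properties. For tail $j$, put $\sigma_j=0$.

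**Step 5: replacing one block at a time.** We maintain a state $(z,x)$, starting from $(z^*,x^*)$. The vector $x$ is used only in the analysis. Before stage $\ell$, the earlier blocks carry the routine's masses, while $B_\ell$ and the later blocks still carry $z^*$.

The sets $\mathrm{Bk}(j)$ and $\mathrm{Fw}(j)$, for $j\in B_\ell$, are pairwise disjoint. Changing the masses in $B_\ell$ affects $\langle x,\tilde w\rangle$ only on these sets. Indeed, $x$ vanishes inside blocks, and the weight of a core–tail pair does not depend on the core mass.

Let $\bar r_j$ and $\bar r_j'$ be the smallest grid budgets strictly above the current costs of $x$ on $\mathrm{Bk}(j)$ and $\mathrm{Fw}(j)$. Choose the guess
$$M_\ell=\sum_{j\in B_\ell}z_j^*,\qquad R_\ell=\sum_{j\in B_\ell}(\bar r_j+\bar r'_j).$$
Then $(z_j^*,\bar r_j,\bar r_j')_{j\in B_\ell}$ is feasible for (4).

Let $(z_j,r_j,r_j')_{j\in B_\ell}$ be the routine's maximizer. Update the masses accordingly. On $\mathrm{Bk}(j)$ and $\mathrm{Fw}(j)$, replace $x$ by the maximizers of $\sigma_{\mathrm{Bk}(j)}(\tilde w;r_j)$ and $\sigma_j(z_j,r'_j)$.

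By (8), the new contribution of these pairs and responses to $W$ is at least the optimal value of (4). Again by (8), the value of (4) at $(z_j^*,\bar r_j,\bar r_j')$ is at least the old contribution minus $2\sum_{j\in B_\ell}\mathrm{Err}_j(z_j^*,\bar r_j')$. So $W$ decreases by at most this last sum.

The total mass is unchanged. The total cost grows by at most $2\rho\sum_{j\in B_\ell}\eta_j$, so it never exceeds $(1+4\xi)\rho$. The same bound holds for $R_\ell$, so all the guesses are within the enumerated ranges.

No pair in $\mathrm{Fw}(j)$ is modified before the stage that processes $j$. Hence $\sum_j\bar r_j'\le(1+2\xi)\rho\le2\rho$. Over the light responses, $\sum\omega_j^2\le2/k$ and $s\pi_j+|z_j^*-\pi_j|=s\omega_j$. By Cauchy–Schwarz, the total decrease in $W$ is at most
$$18\lambda s\min\Big\{\frac1k\sum_{j\text{ light}}\omega_j\sqrt{\bar r'_j},\ \frac2{\sqrt k}\Big\}\le36\lambda s\Theta.\tag{9}$$
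For large $C_2$, the losses in (7) and (9) total at most $38\lambda s\Theta\le\varepsilon/8$.

**Step 6: restoring feasibility.** Let $(z,x)$ be the final state. The vector $x/(1+4\xi)$ has cost at most $\rho$. Since $\|\tilde w(z)\|_1\le2$, this scaling loses at most $8\xi$. Combining (5), (6), (7) and (9),
$$U(z)\ge\tilde U(z)\ge U^*-\frac{3\varepsilon}{16}-11\xi-2\tau\xi\log(e/\xi).$$
For large $C_0$ this is at least $U^*-\varepsilon/4$. Because $U^*\ge U(\mu)\ge-1/2$, it is also at least $-1$.

Let $M=\|z\|_1\in[1-2\xi,1]$. Homogeneity of $\sigma_E$ gives
$$U(z/M)=U(z)/M+\tau\log M\ge U(z)-4(1+\tau)\xi\ge U^*-\varepsilon/2.$$

**Step 7: running time.** The core grids have $N^{O(1)}$ points, and only the single tail block uses a grid depending on $m$. There are therefore $m^{O(1)}N^{O(1+\min\{n,k\})}$ guesses, each processed in time $\mathrm{poly}(|I|,N)$.

We have $s\le3$ and $s\sqrt\rho/\varepsilon\le4\kappa+3\sqrt\kappa+1$. Hence $n=O(1+\kappa^2)$ and $k=O((1+K)\log^2N)$, which gives (3). ∎

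### B.4 Proof of Theorem 3

**Step 1: regret.** Write $v_{1:t}=\sum_{i\le t}v_i$, and define
$$\Phi_t(y)=\max_{\pi\in\Delta_m}\big\{\langle\pi,y\rangle-(\tau t+\beta)\mathrm{KL}(\pi\|\mu)\big\}.$$
For $t\ge1$, this equals $(\tau t+\beta)\log\sum_j\mu_je^{y_j/(\tau t+\beta)}$, and $\pi_t$ attains $\Phi_t(v_{1:t-1})$. Since $v_t\in[0,1]^m$, Hoeffding's lemma gives
$$\begin{aligned}\Phi_t(v_{1:t})&\le\Phi_t(v_{1:t-1})+\langle\pi_t,v_t\rangle+\frac1{8(\tau t+\beta)}\\&\le\Phi_{t-1}(v_{1:t-1})+\langle\pi_t,v_t\rangle-\tau\,\mathrm{KL}(\pi_t\|\mu)+\frac1{8(\tau t+\beta)}.\end{aligned}$$
Sum over $t$, use $\Phi_0(0)=0$, and bound $\Phi_T(v_{1:T})$ from below using a robust optimum $\pi^*$. This gives
$$\sum_{t=1}^T\big(J(\pi^*,\nu_t;p_t)-J_t\big)\le\beta\,\mathrm{KL}(\pi^*\|\mu)+\sum_{t=1}^T\frac1{8(\tau t+\beta)}\le\frac{\varepsilon T}2$$
under either parameter choice.

**Step 2: the selected iterate.** Each $(\nu_t,p_t)$ is feasible, so $J(\pi^*,\nu_t;p_t)\ge V$. Hence $\hat V\ge V-\varepsilon/2$. This rules out the second alternative of Theorem 2 in round $\hat t$, and so
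$$V-\varepsilon/2\le\hat V\le g(\hat\pi)+\varepsilon/2\le V+\varepsilon/2.$$
Both error bounds follow. The choice $\beta=\sqrt T$ permits $T=\mathrm{poly}(|I|,1/\varepsilon)$, a factor that (3) absorbs. ∎

### B.5 Proof of Theorem 4

Let $G$ be a simple graph on $n$ vertices with all degrees in $\{1,3\}$, so that $n$ is even. Write $\mathrm{mc}(G)$ for the size of its maximum cut. Let $\alpha>0$ be rational and smaller than a suitable absolute constant. All $O(\cdot)$ constants in Steps 1–4 are absolute.

**Step 1: the instance.** Take $m=2n$ responses, divided into sets $Y_1$ and $Y_2$ of size $n$. Place $G$ on $Y_1$ and a perfect matching on $Y_2$. Call these edges *free*; there are at most $m$ of them.

The non-free pairs inside $Y_1$, those inside $Y_2$, and the pairs between $Y_1$ and $Y_2$ form three graphs with even degrees. Give each an Eulerian orientation. The resulting skew-symmetric sign matrix $Z$ vanishes on free pairs and satisfies $Z\mathbf 1_{Y_1}=Z\mathbf 1_{Y_2}=0$. Set
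$$\mu\text{ uniform},\qquad\rho=m,\qquad\tau=\frac1{2m\alpha},\qquad\varepsilon=\tau\alpha^5,\qquad L=\lceil2(m+1)/\varepsilon\rceil.$$
The nominal probability that $i$ beats $j$ is $1/2$ on free pairs, $1-2^{-L}$ if $Z_{ij}=1$, and $2^{-L}$ if $Z_{ij}=-1$. The instance has size polynomial in $n$ and $1/\alpha$.

**Step 2: an ideal game.** Let $\mathcal X$ be the set of skew-symmetric matrices supported on free pairs, with entries in $[-1,1]$. Call $\frac12(\mathbf 1\mathbf 1^\top+Z+X)$, for $X\in\mathcal X$, an *ideal kernel*.

Any choice on the free pairs costs at most $m\log2\le\rho$. So every ideal kernel is within $2^{-L}\le\varepsilon$ of a feasible kernel, entrywise. Conversely, $\mathrm{kl}(p\|2^{-L})\ge(pL-1)\log2$. So a feasible kernel gives probability at most $\varepsilon$ to the unlikely outcome of a non-free pair, and is within $\varepsilon$ of an ideal kernel. Therefore $g$ differs by at most $\varepsilon$ from the robust objective over ideal kernels.

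Put $y=m\pi$, and let $\langle\cdot\rangle$ denote the average over coordinates. Minimizing over $\nu$ shows that the ideal objective equals $\frac12-\tau\Phi(y)$, where
$$\Phi(y)=\langle y\log y\rangle+\Psi(y),\qquad\Psi(y)=\max_{X\in\mathcal X}\log\big\langle e^{\alpha(Z+X)y}\big\rangle.$$
The function $\Psi$ is convex. It is nonnegative, by taking $X=0$ and applying Jensen's inequality. Every $\varepsilon$-optimal policy satisfies
$$\Phi(y)\le\min\Phi+3\alpha^5.\tag{10}$$

**Step 3: the value for given masses on $Y_1$ and $Y_2$.** Let $a=\pi(Y_1)-\pi(Y_2)$. Let $\bar y$ equal $1+a$ on $Y_1$ and $1-a$ on $Y_2$. The minimum of $\Phi$ over policies with this value of $a$ is $F_0(a)+F_1(a)$, where
$$F_0(a)=\langle\bar y\log\bar y\rangle,\qquad F_1(a)=\min_y\big\{\langle y\log(y/\bar y)\rangle+\Psi(y)\big\}.$$
Here $F_0'=\operatorname{artanh}$ and $F_0''\ge1$. The function $F_1$ is nonnegative, and it is convex because relative entropy is jointly convex.

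Put $Q=8\,\mathrm{mc}(G)/n-3$, which lies in $[1,9]$. By Lemma 3,
$$\max_{X\in\mathcal X}\tfrac12\langle(X\bar y)^2\rangle=\phi(a):=\tfrac14\big[Q(1+a)^2+(1-a)^2\big].$$
We claim that, for $|a|\le1/2$,
$$F_1(a)=\alpha^2\phi(a)+O(\alpha^3).\tag{11}$$

For the upper bound, take $y=\bar y$. We have $Z\bar y=0$, $\langle X\bar y\rangle=0$ and $\|X\bar y\|_\infty\le6$, so Taylor expansion gives the bound.

For the lower bound, let $X$ attain $\phi(a)$ and put $d=X\bar y$. We use the inequality $\log\langle e^u\rangle\ge\langle\zeta u\rangle-\langle\zeta\log\zeta\rangle$, valid for $\zeta\ge0$ with $\langle\zeta\rangle=1$. Apply it once with $X$ and $\zeta=1+\alpha d$, and once with $-X$ and $\zeta=1-\alpha d$. On averaging, the terms containing $Z$ reduce to $\alpha\langle Zy\rangle=0$. Thus
$$\begin{aligned}\Psi(y)&\ge\alpha^2\langle d\cdot Xy\rangle-\tfrac12\alpha^2\langle d^2\rangle-O(\alpha^3)\\&\ge\alpha^2\phi(a)-18\alpha^2\langle|y-\bar y|\rangle-O(\alpha^3).\end{aligned}$$
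By Pinsker's inequality, $\langle y\log(y/\bar y)\rangle\ge\frac12\langle|y-\bar y|\rangle^2$. This absorbs the middle term at a cost of $O(\alpha^4)$, proving (11).

**Step 4: recovering the cut size.** Let $a^*$ minimize $F_0+F_1$. Comparison with $a=0$ gives $(a^*)^2/2\le F_1(0)=O(\alpha^2)$, so $a^*=O(\alpha)$.

The number $-\operatorname{artanh}a^*$ is a subgradient of $F_1$ at $a^*$. It therefore lies between the secant slopes of $F_1$ on $[a^*-\sqrt\alpha,a^*]$ and $[a^*,a^*+\sqrt\alpha]$. By (11), both slopes equal $\alpha^2\phi'(0)+O(\alpha^{5/2})$. Hence
$$a^*=-\tfrac12\alpha^2(Q-1)+O(\alpha^{5/2}).$$
Since $F_0+F_1$ is 1-strongly convex, (10) gives $|a-a^*|\le\sqrt6\,\alpha^{5/2}$. So every $\varepsilon$-optimal policy satisfies
$$\frac{\mathrm{mc}(G)}n=\frac12-\frac{\pi(Y_1)-\pi(Y_2)}{4\alpha^2}+O(\sqrt\alpha).\tag{12}$$

**Step 5: complexity consequences.** Take $\alpha$ to be a small constant times $n^{-2}$. Then (12) determines $\mathrm{mc}(G)$ exactly, and $|I|$ and $1/\varepsilon$ are polynomial in $n$. Max-Cut is NP-hard on cubic graphs [18], which proves part 1.

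For part 2 we use Theorem 6.1 of [7]. It provides constants $c_1>c_2$ with the following property under ETH. For no $c'>0$ can an algorithm running in time $2^{n_0^{1-c'}}$ distinguish 5-regular graphs on $n_0$ vertices whose maximum cut contains at least a $c_1$ fraction of the edges from those where it contains at most a $c_2$ fraction.

Given such a graph, replace each vertex by a 10-cycle. Attach its five original edges at alternate vertices of the cycle, called terminals, and attach a new leaf to each of the other five. The result $G$ has $15n_0$ vertices and degrees in $\{1,3\}$.

The maximum cut increases by exactly $15n_0$. To see this, suppose the terminals of some cycle are not all on one side. Then at least two edges of that cycle are uncut. Moving the at most two minority terminals, and placing the other vertices of the gadget optimally, gains at least two edges and loses at most two. So some maximum cut keeps the terminals of each cycle together and cuts all gadget edges.

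Now take $\alpha$ to be a sufficiently small constant. Then (12) distinguishes the two cases. The instance has $m=30n_0$, $\tau,\varepsilon=\Theta(1/m)$ and $K=\Theta(m)$. An algorithm as in part 2 would therefore run in time $\exp(O(n_0^{1-c}))$, where we may assume $c<1$. This contradicts ETH. ∎

## C Auxiliary Lemmas

**Lemma 1 (Kernel perturbations).**

(a) *If $x$ has cost at most $r$, then $|\langle x,w\rangle|\le\min\{\|w\|_1,\sqrt{r/2}\,\|w\|_2\}$. Scaling $x$ by a factor in $[0,1]$ multiplies its cost by at most that factor.*

(b) *We have $\|a\wedge h\|_1\le\|a\|_1\|h\|_1$ and $\|a\wedge h\|_2\le\|a\|_2\|h\|_2$.*

(c) *For $\pi,\nu\in\Delta_m$ and $p\in\mathcal P$, we have $|J(\pi,\nu;p)-J(\pi,\nu;p^\star)|\le\frac{\sqrt\rho}2\|\nu-\pi\|_1$.*

*Proof.* Part (a) follows from $|x_e|\le1$, Pinsker's inequality $c_e(x_e)\ge2x_e^2$, and convexity of $c_e$ with $c_e(0)=0$. Part (b) follows from the triangle inequality and Lagrange's identity.

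For (c), note that $\pi\wedge\nu=\pi\wedge(\nu-\pi)$. The vector $\nu-\pi$ is $\frac12\|\nu-\pi\|_1$ times a convex combination of differences $\mathbf e_i-\mathbf e_j$ of unit vectors. For $i\ne j$,
$$\|\pi\wedge(\mathbf e_i-\mathbf e_j)\|_2^2=(\pi_i+\pi_j)^2+2\sum_{l\ne i,j}\pi_l^2\le2.$$
Thus $\|\pi\wedge\nu\|_2\le\|\nu-\pi\|_1/\sqrt2$, and (a) gives the claim. ∎

**Lemma 2 (Sampling a KL-constrained maximum).** *Consider finitely many costs $c_i$ of the form in Section 4. Let $k,\lambda\ge1$ and $u,r>0$. Suppose that $0<\omega_i\le1/k$, $\sum_i\omega_i\le2$ and $|w_i|\le u\omega_i$. Include each $i$ in $S$ independently with probability $k\omega_i$, and set*
$$\sigma=\max\Big\{\sum_ix_iw_i:\sum_ic_i(x_i)\le r\Big\},\qquad\hat\sigma=\max\Big\{\sum_{i\in S}\frac{x_iw_i}{k\omega_i}:\sum_{i\in S}\frac{c_i(x_i)}{k\omega_i}\le r\Big\}.$$
*Let $v=u\min\{\sqrt r/k,\ 1/\sqrt k\}$. Then $|\hat\sigma-\sigma|\le9\lambda v$ with probability at least $1-4e^{-\lambda}$.*

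*Proof.* Put $d=3\lambda v$. For $\gamma>0$, let $x_i(\gamma)$ be the unique maximizer of $x_iw_i-\gamma c_i(x_i)$. It is continuous in $\gamma$, and comparison with $x_i=0$ gives
$$0\le\gamma c_i(x_i(\gamma))\le x_i(\gamma)w_i.$$
Let $C(\gamma)=\sum_ic_i(x_i(\gamma))$, so that $C(\gamma)\le\|w\|_1/\gamma$. The function $C(\gamma)+d/\gamma$ is continuous, tends to $\infty$ as $\gamma\to0$, and tends to $0$ as $\gamma\to\infty$. Fix $\gamma$ at which it equals $r$. Write $x=x(\gamma)$, $C=C(\gamma)$ and $G=\sum_ix_iw_i$. Feasibility of $x$ and weak duality give
$$G\le\sigma\le\gamma r+G-\gamma C=G+d.$$

Let $y_i$ denote either $x_iw_i$ for all $i$, or $\gamma c_i(x_i)$ for all $i$. In both cases $0\le y_i\le|x_i|u\omega_i$. Since $|x_i|\le1$ and $\sum_ix_i^2\le r/2$,
$$\frac{y_i}{k\omega_i}\le v,\qquad\sum_i\frac{y_i^2}{k\omega_i}\le\frac{u^2}k\min\Big\{\frac r{2k},2\Big\}\le2v^2.$$
By Bernstein's inequality, $\sum_{i\in S}y_i/(k\omega_i)$ is within $2v\sqrt\lambda+\frac23v\lambda\le d$ of $\sum_iy_i$, except with probability $2e^{-\lambda}$. So, with probability at least $1-4e^{-\lambda}$, the weighted sample versions $\hat G$ and $\hat C$ of $G$ and $C$ satisfy
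$$|\hat G-G|\le d,\qquad\gamma|\hat C-C|\le d.$$

On this event $\hat C\le r$, so $x$ is feasible for the sampled program. Hence $\hat\sigma\ge\hat G\ge\sigma-2d$. The sampled Lagrangian has the same coordinatewise maximizers as the original one, so weak duality gives
$$\hat\sigma\le\gamma r+\hat G-\gamma\hat C\le G+3d\le\sigma+3d.\qquad∎$$

**Lemma 3 (Orientations and cuts; compare [13]).** *Let $G$ have $n$ vertices and all degrees in $\{1,3\}$. Over skew-symmetric matrices $X$ supported on the edges of $G$, with entries in $[-1,1]$,*
$$\max_X\|X\mathbf 1\|_2^2=8\,\mathrm{mc}(G)-3n.$$

*Proof.* By convexity, the maximum is attained when every edge entry is $\pm1$. Then $d=X\mathbf 1$ has entries in $\{\pm1,\pm3\}$, so $d_j^2=4|d_j|-3$. Finally,
$$\max_X\|X\mathbf 1\|_1=\max_{\chi\in\{\pm1\}^n}\max_X\chi^\top X\mathbf 1=\max_{\chi\in\{\pm1\}^n}\sum_{\{i,j\}\in G}|\chi_i-\chi_j|=2\,\mathrm{mc}(G).\qquad∎$$
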